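# FedND: Toward Minimax-Optimal Federated Aggregation with Negotiated Parameter Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) reduces uplink traffic by selecting clients or by dropping parameters. When clients differ in bandwidth, data and model structure, it has not been known how these tools should be combined, or what aggregation error is achievable. We determine this error for any number of clients, any individual budgets on expected traffic, and any update sets that constrain only the magnitudes of the entries. The answer is a combinatorial quantity, the *coalition error*. No protocol can go below it, even with unlimited interaction, arbitrary coding and biased estimates. We propose Federated learning with Negotiated Dropout (FedND), which attains it within a factor $1+\eta$ when the budgets are enlarged polylogarithmically. In FedND, randomly selected clients upload short fingerprints of their updates. From these, a hypergraph container lemma lets the server locate the parameters on which many clients are active. We also prove that both negotiation and client selection are necessary. On some federations of $N$ clients, every one-round protocol, and every protocol with a hard cap on each client's upload, has $\Omega(N^{1/5})$ times the error of FedND despite polynomially more bandwidth.

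**Index Terms.** Federated learning, parameter dropout, client selection, minimax optimality, hypergraph containers.

## 1 Introduction

In each round of Federated Learning (FL) [2], a server needs the weighted sum of the clients' updates. Uploading these updates is expensive, and link capacities differ widely. *Client selection* lets a few clients upload everything [3], [4]. *Parameter dropout* lets every client upload a part.

Feng *et al.* [1] argue for the second approach. Their scheme FedDD assigns each client a dropout rate, and the client then ranks its parameters by a locally computed importance index. They pose two design problems: how to set the rates, and how to choose the parameters. Their analysis assumes a bound on the aggregation error caused by the masks, and they leave the combination of dropout with client selection to future work. All of these issues depend on one question. *Given what each client's update may look like and how much the client may send, how small can the aggregation error be?*

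Tight answers are known for particular models, such as Euclidean balls [5], [6], sparse Bernoulli vectors [7] and Gaussian means [8]. A heterogeneous federation adds a difficulty. A small entry can be dropped if few other clients are active on that parameter, but many such entries add up to a large error. The importance of an entry therefore depends on data that its owner cannot see. Exchanging the supports would reveal this information, but would cost about as much as exchanging the updates.

We show that, in the minimax sense, the missing information costs only a polylogarithmic factor. Our contributions are as follows.

- We define the coalition error $\mathcal C(b)$ of a budget vector $b$. Every protocol in which client $n$ uploads $b_n$ bits in expectation has error at least $\mathcal C(2b)$ (Theorem 1).

- We propose FedND, which has error at most $(1+\eta)\mathcal C(b)$ while client $n$ uploads $b_n\cdot\mathrm{poly}(\log(2Nd),1/\eta)$ entries in expectation (Theorem 2). No relation is assumed among the number of clients $N$, the dimension $d$ and the budgets. Corresponding bounds follow for strongly convex training (Theorem 3).

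- We prove that locally chosen masks are polynomially suboptimal, whatever the importance index and the decoder. The same holds for all protocols with hard per-client caps, however interactive (Theorem 4).

Section 2 gives the model, and Section 3 describes FedND. Section 4 establishes its optimality, and Section 5 treats training. Section 6 compares it with restricted schemes. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Preliminaries and Motivation

Client $n\in[N]$ holds an update $x_n\in T_n\subset\mathbb R^d$, which includes its aggregation weight. The server wants $\sum_nx_n$. The sets $T_n$ are public, nonempty, compact and *solid*:

$$x\in T_n\ \text{ and }\ |y_k|\le|x_k|\ \text{ for all }k\quad\Longrightarrow\quad y\in T_n .$$

They need not be convex or related to each other. Examples are weighted $\ell_p$ balls, layer-wise clipping constraints, sparse vectors, and updates supported on one of an arbitrary list of sub-models or class-specific parameter groups.

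**Protocols.** Clients write bits on a public transcript $\Pi$. The transcript and shared randomness determine who writes next and when to stop. Each bit may depend on the writer's input, the transcript, and shared or private randomness. The server outputs a function $\hat s$ of the transcript and shared randomness. This model includes arbitrary server feedback at no cost.

A protocol has *budget* $b=(b_1,\dots,b_N)$ if, on every input, client $n$ writes at most $b_n$ bits in expectation. The $b_n$ are positive integers, and $b(S)=\sum_{n\in S}b_n$. Counting expected traffic allows both parameter dropout and random client selection. The *error* of a protocol is

$$\sup_{x_1\in T_1,\dots,x_N\in T_N}\mathbb E\Big\|\hat s-\sum_nx_n\Big\|^2 .$$

**Definition 1 (Coalition error).** Let

$$\mathcal C(b)=\sup_{\substack{x_n\in T_n\\x_n\ge0}}\ \max_{\mathcal P}\ \sum_{S\in\mathcal P}\ \min_{\substack{U_n\subseteq\operatorname{supp}x_n\\|U_n|\le b_n}}\ \sum_{k\notin\bigcup_{n\in S}U_n}\Big(\sum_{n\in S}x_{nk}\Big)^2,\tag{1}$$

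where $\mathcal P$ ranges over the partitions of the clients into coalitions.

Eq. (1) describes an idealized dropout scheme. The members of a coalition see each other's updates and choose their masks $U_n$ jointly. When one member uploads a parameter, the server receives the whole coalition's sum for that parameter. Real clients have neither advantage. Our main result is that they can nevertheless match the worst case of this scheme.

## 3 Overview of FedND Framework

Write $\epsilon^2=\mathcal C(b)$. We may assume $b_n\le d$, since truncating $b_n$ at $d$ does not change (1). If $\epsilon=0$, the partition into singletons shows that every $x_n$ has at most $b_n$ nonzero entries, and the clients upload them. So let $\epsilon>0$.

Given $\eta\in(0,1]$, set

$$\ell=\lceil\log_2(2Nd)\rceil,\quad\gamma=\frac\eta8,\quad h=90\ell,\quad\delta=\frac{\gamma^3}{16h^2\ell},\quad Q=\frac{200\ell^2}{\delta},\quad q=\frac{18\ell^2}{\gamma}.$$

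FedND works through levels $j=1,2,\dots$ with thresholds $\lambda_j=2^{j-1}\epsilon\sqrt{\delta/(Nd)}$. All clients enter level 1. A client that cannot afford a level is *deferred*: it leaves that level and enters the next one. Table 1 lists the notation within a level of threshold $\lambda$.

**TABLE 1. Notation within a level.**

| Notation | Meaning |
|---|---|
| $m$, $M$ | $m=\epsilon^2/\lambda^2$ and $M=12\ell m$ |
| $\mathcal A_n$ | The public set $\{a\in[0,1]^d:\lambda a\in T_n\}$ |
| $a_{nk}$ | $\lvert x_{nk}\rvert/\lambda$ if $\lvert x_{nk}\rvert\le\lambda$, and $0$ otherwise; thus $a_n\in\mathcal A_n$ |
| $H$ | The public set of candidate parameters |
| $p$ | $M/\max(M,\lvert H\rvert)$ |
| $R$ | A random subset of $H$ containing each element independently with probability $p$ |

**Step 1. Initialization.** Set $H=[d]$. Defer client $n$ if some vector in $T_n$ has more than $Qb_n$ entries of magnitude above $\lambda$.

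**Step 2. Rate allocation.** Defer each remaining client whose *load*

$$w_n=\mathbb E_R\max_{a\in\mathcal A_n}\sum_{k\in R}a_k$$

exceeds $Qb_n$. The loads depend only on public data.

**Step 3. Client selection and fingerprint upload.** For each remaining client, draw a fresh public uniform number $\xi_n\in(0,1)$. The set $A_n=\{k\in H:a_{nk}\ge\xi_n\}$ belongs to the public family

$$\mathcal F_n=\{A\subseteq H:\xi_n\mathbf 1_A\in\mathcal A_n\}.$$

The client uploads the fingerprint $P_n\subseteq A_n$ of Lemma 3 below. From it, the server computes a container $K_n\supseteq A_n$. A client whose entries are all far below $\lambda$ usually has $A_n=\emptyset$, and only occasionally sends a long message.

**Step 4. Mask update.** The server deletes from $H$ every parameter that lies in fewer than $h$ containers, and broadcasts $H$.

**Step 5. Parameter upload and aggregation.** Each remaining client uploads its entries with $|x_{nk}|>\lambda$. With a fresh uniform $\xi_n$, it also uploads $x_{nk}/\min(1,qa_{nk})$ for every $k\in H$ with $qa_{nk}\ge\xi_n$. The server adds these values to $\hat s$.

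> **Algorithm 1: FedND**
>
> Set $\hat s=0$ and $S_1=[N]$. For $j=1,2,\dots$, while $S_j\ne\emptyset$:
> 1. Run Step 1 with the clients $S_j$ and $\lambda=\lambda_j$.
> 2. Repeat Steps 2–4 a total of $\ell$ times.
> 3. Run Step 2 once more, and then Step 5.
> 4. Let $S_{j+1}$ be the set of clients deferred at this level.
>
> Output $\hat s$.

## 4 Design Optimization for FedND

### 4.1 The Limit for All Protocols

Information is measured in bits. For independent uniform signs $\sigma_k$ and any observation $Y$, Pinsker's inequality and superadditivity of information give

$$\sum_k\mathbb E\big(\mathbb E[\sigma_k\mid Y]\big)^2\le2\sum_kI(\sigma_k;Y)\le2I(\sigma;Y).\tag{2}$$

**Theorem 1.** *Every protocol with budget $b$ has error at least $\mathcal C(2b)$.*

***Proof.*** Fix vectors $x_n\ge0$ and a partition as in (1). Give client $n\in S$ the input $(\sigma_{S,k}x_{nk})_k$, where all $\sigma_{S,k}$ are independent uniform signs. Let $\omega$ be all the randomness of the protocol.

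Given $\omega$, the inputs consistent with a transcript form a product set over the clients. Hence the sign vectors of different coalitions are independent given $(\Pi,\omega)$. The error is at least the expected posterior variance of the sum, which is

$$\sum_{S}\sum_k(1-z_{S,k})\Big(\sum_{n\in S}x_{nk}\Big)^2,\qquad z_{S,k}=\mathbb E\big(\mathbb E[\sigma_{S,k}\mid\Pi,\omega]\big)^2\in[0,1].\tag{3}$$

Fix $S$ and $J\subseteq[d]$, and let $S(J)$ be the members of $S$ whose supports meet $J$. Condition on $\omega$ and on all signs except $(\sigma_{S,k})_{k\in J}$. The inputs outside $S(J)$ are now fixed. The bits written by $S(J)$ therefore form a prefix-free description of $\Pi$, so its conditional entropy is at most $b(S(J))$. The conditioning variables are independent of $(\sigma_{S,k})_{k\in J}$, and (2) gives

$$\sum_{k\in J}z_{S,k}\le2b(S(J)).$$

This is Hall's condition for fractionally assigning the demands $z_{S,k}$ to members that hold $k$, with capacities $2b_n$. The bipartite matching polytope with integer capacities is integral. So there are masks $U_n\subseteq\operatorname{supp}x_n$ with $|U_n|\le2b_n$ such that

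$$\sum_{k\in\bigcup_{n\in S}U_n}\Big(\sum_{n\in S}x_{nk}\Big)^2\ge\sum_kz_{S,k}\Big(\sum_{n\in S}x_{nk}\Big)^2 .$$

Substitute this into (3) and take the supremum. ∎

### 4.2 Dropout Rate Allocation

The coalition error limits how heavily a group of clients can load any one set of parameters.

**Lemma 1.** *Suppose $b(S)\le m$. For every $J\subseteq[d]$,*

$$\sum_{n\in S}\max_{a\in\mathcal A_n}\sum_{k\in J}a_k\le|J|+M .$$

***Proof.*** Take any $u_n\in\mathcal A_n$ and put $s_k=\sum_{n\in S}u_{nk}$. For each power of two $g\le N$, let $J_g=\{k:g\le s_k<2g\}$.

Assign the clients of $S$ independently and uniformly to $g$ coalitions. Let $Y_{ik}$ be the sum of $u_{nk}$ over coalition $i$. For $y_n\in[0,1]$ we have $\min(1,\sum y_n)\ge1-\prod(1-y_n)$. So for $k\in J_g$,

$$\mathbb E\min(1,Y_{ik})\ge1-e^{-s_k/g}\ge1-e^{-1},\qquad\text{and hence}\qquad\mathbb E\min(1,Y_{ik})^2\ge\tfrac13 .$$

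For each assignment, shrink the entries of the vectors $\lambda u_n$ so that coalition $i$ has sum $\lambda\min(1,Y_{ik})$ at parameter $k$. This is allowed by solidity. Give the other clients zero updates and put them in singletons. Each masked parameter then removes at most $\lambda^2$ in (1), so

$$\sum_{i,k}\min(1,Y_{ik})^2\le m+b(S)\le2m .$$

Taking expectations gives $g|J_g|\le6m$, and therefore $\sum_{k\in J_g}s_k\le12m$. There are at most $\ell$ values of $g$, and every other parameter has $s_k<1$. ∎

**Lemma 2.** *Every level satisfies $b(S_j)\lambda_j^2\le\delta\epsilon^2$, and there are at most $\ell$ levels. In every execution of Step 2, the loads sum to at most $2M$.*

***Proof.*** The first claim holds for $j=1$ because $b([N])\le Nd$. Suppose it holds at level $j$, so that $b(S_j)\le\delta m$. Lemma 1 with $J=R$ gives $\sum_nw_n\le p|H|+M\le2M$. Thus each execution of Step 2 defers clients of total budget at most $2M/Q$.

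Each client deferred in Step 1 has a vector $\lambda\mathbf 1_A\in T_n$ with $|A|>Qb_n$. By (1) with singleton coalitions, these clients have total budget at most $m/(Q-1)\le2m/Q$. Altogether,

$$b(S_{j+1})\le\frac{2m+2M(\ell+1)}Q\le\frac{50\ell^2m}Q=\frac{\delta m}4,$$

which is the claim at level $j+1$. Finally, $b(S_{\ell+1})\le Nd/4^\ell<1$, so $S_{\ell+1}$ is empty. ∎

In particular, every executed level has $\lambda^2\le\delta\epsilon^2$ and $M\ge1$.

### 4.3 Uploaded Parameter Selection

A client generally cannot afford to name $A_n$. It can, however, name a small superset of it at a cost governed by its load. The next lemma is a variant of the hypergraph container lemma [9], [10]. Its proof adapts the partition-function idea of Campos and Samotij [11].

**Lemma 3.** *Let $\mathcal F$ be a nonempty family of subsets of $H$ that is closed under taking subsets. Let $R$ be a $p$-random subset of $H$, and put $u=\mathbb E\max_{A\in\mathcal F}|A\cap R|$. There is a map $K$, depending only on $\mathcal F$ and $p$, such that every $A\in\mathcal F$ has a fingerprint $P$ with*

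$$P\subseteq A\subseteq K(P),\qquad|P|\le5u,\qquad p\,|K(P)|\le15u .$$

***Proof.*** For $P\in\mathcal F$, define

$$f_P(R)=\max\{|(A'\setminus P)\cap R|:P\subseteq A'\in\mathcal F\},\qquad Z(P)=\mathbb E\,4^{f_P(R)}\ge1 .$$

Deleting one element of $R$ lowers $f_P$ by 0 or 1. At most $f_P(R)$ elements lower it, since all of them lie in any maximizing intersection. Thus $f_\emptyset$ is self-bounding, and [12, Theorem 6.12] gives

$$\ln\mathbb E\,c^{f_\emptyset(R)}\le(c-1)u\qquad(c\ge1).\tag{4}$$

Start with $P=\emptyset$. While some $k\in A\setminus P$ has $Z(P\cup\{k\})<Z(P)/2$, add the smallest such $k$ to $P$. At termination, $|P|\le\log_2Z(\emptyset)\le3u/\ln2<5u$, and $A$ is contained in

$$K(P)=P\cup\{k\notin P:\ P\cup\{k\}\in\mathcal F,\ Z(P\cup\{k\})\ge Z(P)/2\}.$$

For $k\in K(P)\setminus P$ we have $f_P(R\cup\{k\})\ge1+f_{P\cup\{k\}}(R)$. Hence

$$\mathbb E\big[4^{f_P(R)}-4^{f_P(R\setminus\{k\})}\big]=p\,\mathbb E\big[4^{f_P(R\cup\{k\})}-4^{f_P(R\setminus\{k\})}\big]\ge p\big(4Z(P\cup\{k\})-Z(P)\big)\ge pZ(P).$$

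For each $R$, at most $f_P(R)$ of the differences on the left are nonzero. Sum over $k$, and apply Jensen's inequality under the measure with density $4^{f_P}/Z(P)$:

$$p\,|K(P)\setminus P|\le\frac{\mathbb E[f_P4^{f_P}]}{Z(P)}\le\log_2\frac{\mathbb E\,8^{f_P}}{Z(P)}\le\frac{7u}{\ln2}.$$

The last step uses $f_P\le f_\emptyset$ and (4). Therefore $p|K(P)|\le10u/\ln2\le15u$. ∎

**Lemma 4.** *Given the past, client $n$ uploads at most $5(\ell Qb_n+1)$ indices in expectation in Step 3. Given the history before a level, the final candidate set of that level satisfies $\mathbb E|H|\le2M$.*

***Proof.*** Let $u_n(\xi)$ be the quantity $u$ of Lemma 3 for $\mathcal F_n$ when $\xi_n=\xi$. Then $u_n(\xi)\le\min(w_n/\xi,d)$. Splitting the integral at $1/(Nd)$ gives

$$\int_0^1u_n(\xi)\,d\xi\le\ell w_n+\frac1N .$$

Since $w_n\le Qb_n$, the first claim follows.

Let $H'$ be the candidate set after Step 4. Each of its elements lies in at least $h$ containers. By Lemmas 2 and 3, given the past,

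$$\mathbb E|H'|\le\frac1h\sum_n\mathbb E|K_n|\le\frac{15(2\ell M+1)}{hp}\le\frac M{2p}\le\frac{M+|H|}2 .$$

After $\ell$ repetitions, $\mathbb E|H|\le M+d2^{-\ell}\le2M$. ∎

We can now state the main result. An *entry* is a parameter index, possibly accompanied by a value.

**Theorem 2.** *For all compact solid sets $T_n$, all budgets $b$ and all $\eta\in(0,1]$, FedND has error at most $(1+\eta)\,\mathcal C(b)$. It uses at most $\ell(\ell+1)$ upload rounds. On every input, client $n$ uploads $O(\eta^{-4}\ell^8b_n)$ entries in expectation, with an absolute implied constant.*

The proof is in Appendix A. Run with $2b$ in place of $b$, FedND is by Theorem 1 within a factor $1+\eta$ of the error of *every* protocol with budget $b$.

Entries are converted to bits as follows. Let $G$ bound the magnitudes of all coordinates in the sets $T_n$. Rounding the uploaded values to multiples of $\rho/(N\sqrt d)$ moves $\hat s$ by at most $\rho$ in norm. An entry then takes $O(\ell+\log(2+G/\rho))$ bits. The downlink carries one $d$-bit mask per round.

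## 5 Convergence Analysis

Consider the objective $F(W)=\frac\mu2\|W\|^2+\sum_nF_n(W)$, with $\mu>0$ and minimum $F^*$.

**Assumption 1.** Each $F_n$ is convex and differentiable, and $F$ is $L$-smooth.

**Assumption 2.** $\nabla F_n(W)\in T_n$ for all $n$ and $W$.

**Theorem 3.** *Consider the class of problems satisfying Assumptions 1 and 2.*

*(a) Suppose client $n$ uploads at most $b_n$ bits in expectation over a whole training run. Then the worst-case expected suboptimality of the output is at least $\mathcal C(2b)/(2\mu)$, whatever the algorithm.*

*(b) Let $W^{t+1}=W^t-(\mu W^t+\hat s^t)/L$, where $\hat s^t$ is the output of FedND on the gradients $\nabla F_n(W^t)$. Then*

$$\mathbb EF(W^t)-F^*\le\Big(1-\frac\mu L\Big)^t\big(F(W^0)-F^*\big)+\frac{(1+\eta)\,\mathcal C(b)}{2\mu}.$$

***Proof.*** (a) For $F_n(W)=\langle x_n,W\rangle$ we have $F(W)-F^*=\|\mu W+\sum_nx_n\|^2/(2\mu)$. Apply Theorem 1 to $\hat s=-\mu W$.

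(b) Let $e^t$ be the aggregation error at step $t$. Smoothness gives

$$F(W^{t+1})\le F(W^t)-\frac{\|\nabla F(W^t)\|^2}{2L}+\frac{\|e^t\|^2}{2L}.$$

Use $\|\nabla F\|^2\ge2\mu(F-F^*)$ and Theorem 2, and sum the geometric series. ∎

Part (a) covers local training, error feedback and adaptive client selection. Thus, for well-conditioned problems, the coalition error determines the uplink traffic needed for a target accuracy up to polylogarithmic factors. In general, the two parts differ by a further factor $L/\mu$ in traffic, and we do not close this gap.

## 6 Performance Evaluation

Our evaluation is analytical.

### 6.1 Homogeneous Setting

Let all budgets equal $b$, and assume that the coalition sizes below are integers dividing $N$.

If each $T_n$ is the Euclidean ball of radius $1/N$, take constant vectors and coalitions of size $d/(2b)$. This gives $\mathcal C\ge d/(4Nb)$, the known optimal order [5], [6].

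If each $T_n$ consists of the $t$-sparse vectors with entries bounded by $1/N$, take coalitions of size $t/(2b)$. This gives $\mathcal C\ge t^2/(4Nb)$, the order found in [7] up to logarithms.

One round of sparsification suffices in these two examples, up to logarithmic factors.

### 6.2 Heterogeneous Setting

A protocol is *one-round* if each client's message depends only on its own input and on randomness. It has *cap* $B$ if no client ever writes more than $B$ bits in total.

**Theorem 4.** *For infinitely many $N$, there are compact solid sets in dimension $d=O(N^8)$ on which FedND has error $O(N^{11/5})$ with $O(\log^9N)$ expected bits per client. On the same sets, each of the following has error at least $N^{12/5}/8$:*

*(a) every one-round protocol with $N^{1/5}$ expected bits per client;*

*(b) every protocol with cap $N^{1/5}$, with any number of rounds.*

The proof is in Appendix B. Part (a) applies to any aggregation whose masks are computed from local information and previously fixed server data. A round of FedDD has this form, so no choice of importance index makes it optimal in general.

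Part (b) shows that clients must occasionally send far more than their average share. In this sense, parameter dropout cannot replace client selection. It also shows that Theorem 2 would be false with caps in place of expected budgets.

## 7 Related Work

### 7.1 Client Selection and Parameter Sparsification

FedCS [3] and Oort [4] select clients by speed or utility, while FedDD [1] allocates dropout rates. Wangni *et al.* [13] optimize the sampling probabilities of coordinates, and Chen *et al.* [14] those of clients. Step 5 uses their principle of sampling in proportion to magnitude. These works optimize within a fixed class of schemes. Finding large aggregate coordinates over several rounds appears in distributed top-$k$ queries [15] and in sketched SGD [16].

### 7.2 Limits of Distributed Aggregation

Besides [5]–[8], recent work treats sparse aggregation [17], sparse histograms [18], and logit aggregation under unequal bandwidths [19]. Each concerns a specific input model. We know of no earlier characterization for arbitrary client-dependent solid sets and budgets.

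Interaction is known to help in other learning and estimation problems [20], [21]. Our lower bounds use standard information arguments. Appendix B builds on the hide-and-seek problem of Shamir [22] and on the Hellinger method of [23], [24].

### 7.3 Containers

Hypergraph containers are due to Balogh, Morris and Samotij [9] and to Saxton and Thomason [10]. The closest precursor of Lemma 3 is [11]. Repeatedly halving a public candidate set with short witnesses goes back to the clique-versus-independent-set protocol of Yannakakis [25]. The new step here is to bound the cost of all clients' containers by the minimax aggregation error itself, through Lemma 1.

## 8 Conclusion

For solid update sets, the coalition error is the minimax error of federated aggregation, up to a factor $1+\eta$ in error and polylogarithmic factors in bandwidth. FedND attains it by combining client selection, parameter dropout and a short negotiation of the masks. Forbidding the negotiation, or capping every client's upload, can cost a polynomial factor.

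The result concerns communication only. FedND needs to know the sets $T_n$, its computations may take exponential time, and its logarithmic exponent is large. Efficient versions for structured sets, and a characterization for sets that are not solid, remain open.

## Appendix A: Proof of Theorem 2

**Communication.** There are at most $\ell$ levels, each with $\ell+1$ upload rounds. By Lemma 4, the fingerprints of client $n$ contain $O(\ell^3Qb_n)$ indices in expectation.

In Step 5, the client uploads at most $Qb_n$ entries above $\lambda$, by Step 1. Also $w_n\ge p\sum_{k\in H}a_{nk}$. So, given $H$, the expected number of its sampled entries is at most

$$q\sum_{k\in H}a_{nk}\le\frac{qw_n}p\le qQb_n\Big(1+\frac{|H|}M\Big).$$

By Lemma 4, these terms total at most $3\ell qQb_n$ in expectation over all levels. Since $Q=O(\ell^5\eta^{-3})$ and $q=O(\ell^2\eta^{-1})$, the claimed bound follows.

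**Variance.** Condition on the randomness of Step 3 at all levels. This fixes every deferral and every candidate set. The draws in Step 5 remain independent across clients, and each sampled entry is unbiased with variance at most $\lambda^2a_{nk}/q$. By Lemma 1, one level contributes variance at most $\lambda^2(|H|+M)/q$.

By Lemma 4 and the identity $M\lambda^2=12\ell\epsilon^2$, the expected total variance is at most

$$\frac{36\ell^2\epsilon^2}q=2\gamma\epsilon^2.\tag{5}$$

**Bias.** Let $G_j\subseteq S_j$ be the clients that reach Step 5 at level $j$, and let $H_j$ be the final candidate set of that level. The sets $G_j$ partition $[N]$. For $n\in G_j$, put

$$r_{nk}=|x_{nk}|\,\mathbf 1\{k\notin H_j,\ |x_{nk}|\le\lambda_j\},\qquad\beta_k=\sum_nr_{nk}.$$

These are the only entries that are dropped outright. The conditional bias therefore has norm at most $\|\beta\|$.

Call a run *bad* if some Step 4 deletes a parameter $k$ while $\sum_na_{nk}\ge2h$, the sum being over the clients remaining at that time. Given the past, the events $\{k\in A_n\}$ are independent with probabilities $a_{nk}$, and $A_n\subseteq K_n$. By the Chernoff bound, each such deletion has probability at most $e^{-h/4}$. So a run is bad with probability at most $\ell^2de^{-h/4}$.

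Every run has $\|\beta\|^2\le dN^2\delta\epsilon^2$, because $\lambda_j^2\le\delta\epsilon^2$. As $h=90\ell$, bad runs contribute at most $\delta\epsilon^2$ to $\mathbb E\|\beta\|^2$.

Now consider a run that is not bad. The clients of $G_j$ are present throughout level $j$, so

$$\sum_{n\in G_j}r_{nk}\le2h\lambda_j\qquad\text{for all }j,k.\tag{6}$$

For $n\in G_j$, put $\Lambda_n=4h\lambda_j/\gamma$ and $r'_{nk}=r_{nk}\mathbf 1\{\beta_k\le\Lambda_n\}$. Let $\beta'=\sum_nr'_n$.

The entries removed at parameter $k$ come from levels with $\lambda_j<\gamma\beta_k/(4h)$. The thresholds double from level to level, so by (6) these entries sum to at most $\gamma\beta_k$. Thus $\beta'_k\ge(1-\gamma)\beta_k$.

Apply (1) to the vectors $r'_n\in T_n$, with all clients in one coalition. Any parameter $k$ in the mask of client $n$ has $\beta'_k\le\Lambda_n$. With Lemma 2, this gives

$$\|\beta'\|^2\le\epsilon^2+\sum_nb_n\Lambda_n^2\le\epsilon^2+\frac{16h^2}{\gamma^2}\,\ell\delta\epsilon^2=(1+\gamma)\epsilon^2 .$$

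Since $\gamma\le1/8$, we get $\|\beta\|^2\le(1+\gamma)(1-\gamma)^{-2}\epsilon^2\le(1+4\gamma)\epsilon^2$.

Adding (5) and the contribution of bad runs, the error is at most $(1+6\gamma+\delta)\epsilon^2\le(1+\eta)\epsilon^2$. ∎

## Appendix B: Proof of Theorem 4

Write $\mathrm{hel}^2(\nu,\nu')=\frac12\sum(\sqrt\nu-\sqrt{\nu'})^2$. This quantity is jointly convex, and total variation distance is at most $\sqrt2\,\mathrm{hel}$. Let $\mathrm{dep}(X;Y)$ be $\mathrm{hel}^2$ between the joint law of $(X,Y)$ and the product of its marginals. The letter $C$ denotes absolute constants. We use two lemmas.

**Lemma 5** (Jayram [23]; see also [24]). *Consider a protocol with private randomness in which client $n$ has a one-bit input $e_n$. Let $\Pi_e$ be the law of its transcript on $e\in\{0,1\}^N$, and let $\mathbf e_n$ be the $n$th unit vector. Then*

$$\mathrm{hel}^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_n\mathrm{hel}^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_n}).$$

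**Lemma 6.** *Let $v\ge2$ be even, let $\zeta_1,\dots,\zeta_t$ be $v$-wise independent with finite ranges, and let $Y$ take at most $2^v$ values. Then $\sum_i\mathrm{dep}(\zeta_i;Y)\le Cv$.*

***Proof of Lemma 6.*** Fix a value $y$ with probability $p_y>0$. Let $g_i$ be the density of the law of $\zeta_i$ given $Y=y$ with respect to its unconditional law. Put

$$\psi_i=\frac{g_i-1}{g_i+1},\qquad X=\sum_i\big(\psi_i(\zeta_i)-\mathbb E\psi_i\big),\qquad\Delta_y=\sum_i\mathbb E\frac{(g_i-1)^2}{g_i+1}.$$

Then $\mathbb E[X\mid Y=y]=\Delta_y$. The summands of $X$ are bounded by 2, and their variances sum to at most $\Delta_y$.

The $v$th moment of $X$ is the same as under full independence. Bernstein's inequality in moment form [12, Chapter 2] therefore gives $\|X\|_v\le C(\sqrt{v\Delta_y}+v)$. By Hölder's inequality, $\Delta_y\le p_y^{-1/v}\|X\|_v$, and so $\Delta_y\le Cv\,p_y^{-2/v}$.

Finally, $(\sqrt g-1)^2\le(g-1)^2/(g+1)$. Hence

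$$\sum_i\mathrm{dep}(\zeta_i;Y)\le\sum_yp_y\Delta_y\le Cv\sum_yp_y^{1-2/v}\le4Cv .\qquad∎$$

***Proof of Theorem 4.***

**Construction.** Let $\Gamma\ge4$ be a large integer constant, and let $v\ge\Gamma$ be a power of two. Put $N=v^5$ and $V=\Gamma v^4$. Let $\mathbb F$ be the field with $v^{34}$ elements, and fix distinct points $\alpha_j\in\mathbb F$ for $j\in\mathbb Z_V$.

The parameters are the triples $(c,j,y)\in[v^2]\times\mathbb Z_V\times\mathbb F$, so $d=\Gamma N^8$. We call $c$ the block. Given offsets $o_{nj}\in\mathbb F$, a *curve* of client $n$ is a set

$$\{(j,\pi(\alpha_j)+o_{nj}):j\in\mathbb Z_V\},$$

where $\pi$ is a polynomial of degree less than $v$. Let $T_n$ consist of the vectors in $[-1,1]^d$ whose support in each block lies on a curve of client $n$. This set is compact and solid.

We choose the offsets so that any curves of $s$ distinct clients have a union of size at least $sV-2vs$. Independent uniform offsets work with positive probability. Indeed, fix the clients and their polynomials, and expose the $sV$ points one at a time. Each repeats an earlier point with conditional probability at most $N/|\mathbb F|$. So $2vs$ repeats occur with probability at most

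$$(N^2V/|\mathbb F|)^{2vs}\le v^{-38vs}.$$

There are at most $v^{(5+34v)s}$ choices of clients and polynomials, and $\sum_{s\ge1}v^{(5-4v)s}<1$.

For any inputs and any set $S$ of clients, let $\nu_k$ count the members of $S$ with $x_{nk}\ne0$. Summing over the blocks gives

$$\sum_k(\nu_k-1)_+\le2v^3|S|.\tag{7}$$

**Error of FedND.** We bound $\mathcal C(1,\dots,1)$. In a coalition $S$, let the clients take turns. Client $n$ masks a not yet masked parameter of its support with the largest $\nu_k$. Call this multiplicity $t_n$, with $t_n=0$ if there is no such parameter. The masked parameters are distinct, so (7) gives $\sum_{n\in S}t_n\le(2v^3+1)|S|$.

If $k$ remains unmasked, every member holding $k$ has $t_n\ge\nu_k$. Applying (7) to the sets $\{n\in S:t_n\ge i\}$, we obtain

$$\sum_{k\text{ unmasked}}\nu_k^2\le\sum_k\nu_k+\sum_{i\ge1}\ \sum_{\substack{k\text{ unmasked}\\\nu_k\ge i}}(\nu_k-1)\le\Gamma v^6|S|+2v^3\sum_{n\in S}t_n\le(\Gamma+5)v^6|S| .$$

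Hence $\mathcal C(1,\dots,1)\le(\Gamma+5)v^{11}$. Theorem 2 with $\eta=1$, followed by rounding with $\rho=1$, gives the first claim.

**Hard inputs.** For each block $c$, independently draw a uniform position $j_c$ and a uniform symbol $\zeta_c=(y_c,\sigma_c)\in\mathbb F\times\{\pm1\}$. Each block is declared *planted* or *unplanted*, as specified below.

In an unplanted block, client $n$ draws a uniform polynomial $\pi$ and puts independent uniform signs on its curve. Its symbol $\zeta_{ncj}$ consists of the value $\pi(\alpha_j)+o_{nj}$ and the sign at position $j$. In a planted block, it draws from the same law conditioned on $\zeta_{ncj_c}=\zeta_c$. Given the block data, these draws are independent across clients and blocks. In a planted block, the aggregate at $(c,j_c,y_c)$ equals $N\sigma_c$.

**Part (a).** Plant every block. Let $\Theta$ consist of the protocol's randomness $\omega$, all $j_c$ and $y_c$, and all polynomials. The messages $\Pi_n$ are independent given $(\Theta,\sigma)$, so

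$$I(\sigma;\Pi\mid\Theta)\le\sum_nI(\sigma;\Pi_n\mid\Theta).$$

Fix $n$. Because the $y_c$ are uniform, the polynomials of client $n$ are independent of $\mathbf j=(j_c)_c$. Given $\Theta$, its sign array $\tau$ is uniform, and $\sigma=\tau_{\mathbf j}:=(\tau_{c,j_c})_c$.

Fix $\omega$ and this client's polynomials, so that $\Pi_n$ is a function of $\tau$. For any $\mathbf j$, the $V$ subarrays $\tau_{\mathbf j+i\mathbf 1}$ with $i\in\mathbb Z_V$ are independent. Their mutual informations with $\Pi_n$ therefore sum to at most the entropy of $\Pi_n$. Averaging over the uniform $\mathbf j$, the polynomials and $\omega$ gives $I(\sigma;\Pi_n\mid\Theta)\le v/V$.

Thus $I(\sigma;\Pi\mid\Theta)\le v^2/\Gamma$. By (2), the error on the planted parameters is at least $N^2(v^2-2v^2/\Gamma)\ge v^{12}/2$.

**Part (b).** Plant each block independently with probability $1/2$. By fixing the randomness, we may assume that the protocol is deterministic. Let $\Xi$ consist of the planting decisions and all $(j_c,\zeta_c)$.

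Fix $\Xi$ and a client $n$. Its symbols in the unplanted blocks are uniform and $v$-wise independent, and they are independent of all other input data. Given those other data, the transcript takes at most $2^v$ values, because of the cap. Lemma 6 and convexity give, conditionally on $\Xi$,

$$\sum_{c\text{ unplanted}}\ \sum_j\mathrm{dep}(\zeta_{ncj};\Pi)\le Cv.\tag{8}$$

Now fix a block $c$, and fix all of $\Xi$ except the planting decision for $c$. Let client $n$ privately draw its input, using the planted law in block $c$ if $e_n=1$ and the unplanted law if $e_n=0$. This defines a protocol as in Lemma 5.

The law $\Pi_{\mathbf e_n}$ is the transcript law with block $c$ unplanted, conditioned on $\zeta_{ncj_c}=\zeta_c$. So the average of $\mathrm{hel}^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_n})$ over $(j_c,\zeta_c)$ equals $V^{-1}\sum_j\mathrm{dep}(\zeta_{ncj};\Pi)$, computed with block $c$ unplanted. Each block is unplanted with probability $1/2$. Lemma 5 and (8) therefore give

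$$\frac1{v^2}\sum_c\mathbb E\,\mathrm{hel}^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le\frac{CNv}{v^2V}=\frac C\Gamma .$$

For large $\Gamma$, the corresponding average total variation distance is at most $1/4$.

Let $E_c$ be the event $\sigma_c\hat s_{(c,j_c,y_c)}\le0$. If block $c$ is unplanted, then $\sigma_c$ is independent of $\hat s_{(c,j_c,y_c)}$, so $E_c$ has probability at least $1/2$. If it is planted, $E_c$ thus has probability at least $1/4$ on average over $c$, and it causes a squared error of at least $N^2$. The total error is at least $v^2\cdot\frac12\cdot\frac14\cdot N^2=v^{12}/8$. ∎
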